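# A Dichotomy for Null Models That Preserve Marginals of the Joint Degree Tensor

Claude

*Autonomous unpublished manuscript*

**Preti, Fazzone, Petri, and De Francisci Morales showed that edge swaps connect two micro-canonical ensembles of directed hypergraphs. One fixes the node degrees and the head and tail sizes, and the other also fixes their joint tensor (JOINT). We determine how far this guarantee extends to the models in between, which fix the degrees, the sizes, and, for each edge direction, a chosen family of marginals of the JOINT. The classification allows any fixed number of additional node and hyperedge attributes.**

**Only two behaviors occur. If the preserved marginals reduce to two that satisfy a nesting condition, swaps connect every ensemble. For every other family, reaching any second member of an ensemble can require replacing $\Omega(N^2/\log^2N)$ incidences at once, where $N$ counts nodes and hyperedges. For those families, no polynomial-time algorithm samples approximately uniformly on all inputs, unless NP = RP.**

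**Of the 48 models that the JOINT defines in one direction, exactly 13 are nested. The lower bounds also cover simple directed graphs with fixed degrees and any two of their four degree–degree matrices. Finally, when the JOINT is binned into intervals of equal width, swaps connect every ensemble exactly when the degree bins or the size bins have width at most two.**

## 1 Introduction

A null model should keep the structure that the analyst regards as already explained and randomize the rest. For directed hypergraphs, Preti et al. [1] offer two choices. The Directed Hypergraph Configuration Model (DHCM) keeps the degrees and the hyperedge sizes. The Directed Hypergraph JOINT Model (DHJM) also keeps the number of incidences for every combination of in-degree, out-degree, head size, tail size, and direction. Their samplers rest on the fact that swaps connect each ensemble.

The two choices are far apart. The first constrains no correlation. The second leaves nothing to randomize when the degree pairs of the nodes are distinct and so are the size pairs of the hyperedges. To learn *which* correlation explains an observation, one would like to preserve only part of the tensor. This work asks for which parts that can be done.

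Several related ensembles are understood. Swaps connect the bipartite graphs with given degrees [2], and the swap chain mixes in polynomial time [3]. They also connect the graphs with a given joint degree matrix [4, 5], and directed analogues can be constructed efficiently [6]. In contrast, moves of bounded size fail when the number of butterflies is preserved [7]. They also fail for simple graphs with given degrees and given edge counts between vertex classes [8], a model whose realization problem was conjectured in [9] to be NP-complete.

The closest general results concern contingency tables, whose entries are unrestricted nonnegative integers. Swaps suffice when the prescribed marginals form an acyclic, or decomposable, family [10]. Three-way tables with given line sums are NP-hard to realize [11] and can encode any bounded integer program [12]. Atserias and Kolaitis [13] proved that acyclicity is the exact boundary for deciding whether given marginals are realizable.

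That boundary does not carry over to null models. An incidence matrix is binary, and its indices are themselves degrees. We show that the correct condition is a strictly stronger one, which we call *nestedness*. Our lower bounds hold even though the sampler is handed one member of the ensemble.

## 2 Marginal Null Models for Directed Hypergraphs

We follow the bipartite representation of [1]. A directed hypergraph with nodes $L$ and hyperedges $R$ is a pair of binary $L\times R$ matrices, one for the heads and one for the tails. Heads and tails may overlap, and hyperedges may repeat. We first consider a single matrix, which we identify with a bipartite graph.

A *swap* exchanges the patterns $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on two rows and two columns. This is the parity swap operation of [1].

**Features.** Rows have a finite set $\mathcal A$ of features, and columns a finite set $\mathcal B$. The feature $x\in\mathcal A$ is the row sum, and $y\in\mathcal B$ is the column sum. All other features are fixed labels that are part of the input.

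For $A\subseteq\mathcal A$, an *$A$-class* is a maximal set of rows that agree on all features in $A$. Classes of columns are defined likewise. The *marginal* $(A,B)$ records the sum of the entries between each $A$-class and each $B$-class. If $A$ or $B$ is empty, the row and column sums already determine it.

**Definition 1 (Marginal model).** A *model* $\mathcal M$ is a family of pairs $(A,B)$ of nonempty feature sets that is closed under shrinking either side to a nonempty subset. The *ensemble* of an observed matrix consists of the binary matrices with the same row sums, the same column sums, and the same marginals in $\mathcal M$.

We write $\langle\cdots\rangle$ for the model generated by a list of pairs. A pair with an empty side generates nothing.

**Definition 2 (Nested model).** A model is *nested* if it equals $\langle (A,B'),(A',B)\rangle$ for some sets with
$$A'\subseteq A,\qquad B'\subseteq B,\qquad x\in A,\qquad y\in B .$$
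The sets $A'$ and $B'$ may be empty.

Thus a nested model preserves fine row classes against coarse column classes, and coarse row classes against fine column classes. The degree is constant on each fine class.

**The JOINT.** For the head matrix, $x$ is the out-degree and $y$ is the head size. The in-degree $x'$ and the tail size $y'$ act as labels. For the tail matrix the roles are reversed.

A marginal model for directed hypergraphs chooses one model for each matrix, and its ensemble is the product of the two ensembles. The DHCM takes both models empty. The DHJM takes both equal to $\langle(xx',yy')\rangle$, where $xx'$ abbreviates $\{x,x'\}$.

## 3 Results

### 3.1 A Dichotomy for All Marginal Models

We call a model *intractable* if it has the following three properties.

- **H1:** There is $c>0$ such that, for infinitely many $N$, some observed graph with $N$ vertices is not alone in its ensemble, yet every other member lacks at least $cN^2/\log^2N$ of its edges.
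- **H2:** Given an observed graph, it is NP-complete to decide whether its ensemble has a second member.
- **H3:** Fix any $\delta\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm maps every observed graph to a sample within total variation distance $1-\delta$ of the uniform distribution on its ensemble.

**Theorem 1.** *Fix the feature sets and a model $\mathcal M$. If $\mathcal M$ is nested, any two members of an ensemble are joined by swaps that stay in the ensemble. Otherwise, $\mathcal M$ is intractable.*

In the nested case, consider the lazy chain that proposes a uniformly random pair of rows and pair of columns, and swaps if the result is in the ensemble. It is symmetric and irreducible, so it converges to the uniform distribution. The question in H2 is then answered in polynomial time by trying every swap.

Property H1 needs no complexity assumption. It is optimal up to the logarithmic factor, since a graph has fewer than $N^2$ edges. The number of edges that a move must replace in the worst case is therefore either two or nearly quadratic.

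For an illustration, take co-sponsorship data with party labels. Preserving the table of party against number of co-sponsors gives a nested model. So does the table of legislator degree against number of co-sponsors, and so does the three-way table of all three quantities. Preserving just the two smaller tables together is intractable.

### 3.2 Degree Correlations in Directed Hypergraphs and Graphs

**Corollary 1.** *In each direction, the JOINT defines 48 models, of which exactly the following 13 are nested.*

| Generators | Number |
|---|---|
| none | 1 |
| one pair other than $(x',y')$ | 8 |
| $(xx',b)$ and $(a,yy')$, with $a\in\{x,x'\}$ and $b\in\{y,y'\}$ | 4 |

*If the models for both directions are nested, swaps connect every ensemble of directed hypergraphs. Otherwise, H1–H3 hold for directed hypergraphs.*

One intractable model already appears in [1] as a visual aid. Its Figure 1b displays the JOINT through the marginals $(xx',y)$ and $(xx',y')$. The model that preserves exactly those arrays satisfies H1–H3.

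Adding constraints can both destroy and restore connectivity. Along the following chain from the DHCM to the DHJM, nested and intractable models alternate:
$$
\begin{aligned}
\emptyset&\subset\langle(x',y')\rangle\subset\langle(xx',y')\rangle\subset\langle(xx',y'),(x',y)\rangle\subset\langle(xx',y'),(x',yy')\rangle\\
&\subset\langle\text{all four three-way marginals}\rangle\subset\langle(xx',yy')\rangle .
\end{aligned}
$$

The lower bounds extend to ordinary networks. A directed graph has four degree–degree matrices, which count arcs by the in- or out-degree of the source and the in- or out-degree of the target. They underlie the four directed assortativity coefficients [14].

**Corollary 2.** *Consider directed graphs without loops or repeated arcs, with all in- and out-degrees preserved. Any model that also preserves two or more of the four degree–degree matrices, and nothing else, satisfies H1–H3. So does the model that adds only the matrix of source in-degree against target out-degree.*

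### 3.3 Binning the JOINT

A tensor can also be coarsened by merging indices. Replace each node degree $d$ by $\lceil d/w_L\rceil$ and each head or tail size $d$ by $\lceil d/w_R\rceil$. The *binned model* preserves the resulting tensor, together with the exact degrees and sizes.

**Theorem 2.** *If $\min(w_L,w_R)\le2$, swaps connect every ensemble of the binned model. For fixed $w_L,w_R\ge3$ and every $k\ge2$, some ensemble with $O(k)$ nodes and hyperedges has exactly two members, and each lacks $2k$ incidences of the other.*

## 4 Discussion

Among marginal models, the connectivity guarantee of [1] extends to the nested ones and to no others. A non-nested family can be enlarged until it becomes nested, as the full tensor always is. The price is a more restrictive null hypothesis.

The results have three limits. The lower bounds are worst-case statements about exact preservation of tables, so they do not address canonical ensembles or scalar assortativity coefficients. The classification treats the two edge directions separately and does not cover marginals that sum over direction. Finally, for nested models we prove convergence but no bound on the mixing time. Whether the bound of [3] extends, up to a polynomial, to every nested model is a natural next question.

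## 5 Constructions

This section states the lemmas behind Theorem 1. All proofs are in Appendix A.

### 5.1 Swaps for Nested Models

**Lemma 1.** *Partition the rows into coarse classes and each coarse class into fine classes, and do the same for the columns. Prescribe row and column sums that differ by at most one within each fine class. Prescribe also the number of ones between every fine class and every coarse class of the opposite side. Any two binary matrices with these data are joined by swaps that preserve the data.*

The proof adapts the balancing argument of Czabarka et al. [4], which is also the basis of the proof in [1].

### 5.2 Encoding Linear Systems in the Other Models

A *system* $\Sigma$ has variables $z_1,\dots,z_m$ and equations $\sum_{i\in C}z_i=1$. Each set $C$ is nonempty, and each variable occurs in some equation. Let $|\Sigma|$ be the total number of occurrences, and let $P(\Sigma)$ be the set of solutions in $[0,1]^m$. Deciding whether $\Sigma$ has a binary solution is Exact Cover, which is NP-complete [15].

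We first work with *formal* features, meaning that $x$ and $y$ are treated as labels unrelated to the row and column sums. Ensembles are defined as before.

A feature is *active* if it occurs in a pair of $\mathcal M$. A matrix with formal features is *admissible* if both of the following hold:

- If $x$ is active, the row sums are constant on $A$-classes for some $(A,B)\in\mathcal M$.
- If $y$ is active, the column sums are constant on $B$-classes for some $(A,B)\in\mathcal M$.

In the next three lemmas, $\mathcal M$ is a fixed model that is not nested, and $\Sigma$ has a known binary solution $\mathring z$. Each construction takes time polynomial in the size of its output.

**Lemma 2 (Core).** *There are matrices $X_z$, for $z\in P(\Sigma)$, on a common set of $O(|\Sigma|)$ rows and columns with formal features, such that:*

1. *each entry is one of $0$, $1$, $z_i$, $1-z_i$, and each $z_i$ occurs as an entry;*
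2. *all $X_z$ have the same row sums, column sums, and marginals in $\mathcal M$, and no other matrix with entries in $[0,1]$ has them;*
3. *the matrices $X_z$ are admissible.*

**Lemma 3 (Blow-up).** *Replace every row and column of $X_{\mathring z}$ by $t$ copies with the same features, so that each entry becomes a $t\times t$ tile. The resulting matrix is admissible. Averaging over tiles maps its ensemble onto $\{X_z: z\in P(\Sigma),\ t^2z\in\mathbb Z^m\}$.*

**Lemma 4 (Padding).** *An admissible binary matrix with $n$ rows and columns in total can be bordered by $O(n)$ new rows and columns with the following effect. When $x$ and $y$ are the true row and column sums, the ensemble of the bordered matrix consists exactly of the members of the original formal ensemble, each extended by the same border.*

# Supplementary Material

## A Proofs

We use Ryser's theorem [2]: any two binary matrices with the same row and column sums are joined by a sequence of swaps.

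### A.1 Proof of Lemma 1

For a row $u$ and a coarse column class $K$, let $s(u,K)$ be the number of ones of $u$ in $K$. Call $s(u,\cdot)$ the *spectrum* of $u$, and define the spectra of columns symmetrically. Three kinds of swaps preserve the prescribed data:

- A swap between two rows of one fine class. It preserves all column spectra.
- A swap between two columns of one fine class. It preserves all row spectra.
- A swap inside a block formed by a coarse row class and a coarse column class. It preserves all spectra.

Let $u,v$ lie in one fine class $F$, and suppose that $s(u,K)>s(v,K)$ and $s(u,K')<s(v,K')$. Then some column of $K$ contains $u$ but not $v$, and some column of $K'$ contains $v$ but not $u$. The swap on these columns lowers $s(u,K)$ and $s(v,K')$ by one, and raises $s(v,K)$ and $s(u,K')$ by one. We call it a *transfer*.

If $s(u,K)\ge s(v,K)+2$, a suitable $K'$ exists, because the sums of $u$ and $v$ differ by at most one. The transfer then strictly decreases $\sum_{u,K}s(u,K)^2$. Repeating this step, we reach a matrix in which, for every fine class $F$ and every $u\in F$,
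$$s(u,K)=\lfloor n_{F,K}/|F|\rfloor+e(u,K),\qquad e(u,K)\in\{0,1\},$$
where $n_{F,K}$ is the prescribed number of ones in $F\times K$.

For each $F$, the prescribed data determine the row and column sums of the binary matrix $e$. Every swap of $e$ is realized by a transfer. By Ryser's theorem, we can therefore bring any two matrices to a common list of row spectra.

The same procedure on the columns then equalizes the column spectra without changing the row spectra. At that point, the two matrices have the same row and column sums in each coarse block. Ryser's theorem applied in each block completes the path. ∎

### A.2 A Three-Way Table

The cores are built from one table. It is a variant of the encodings of De Loera and Onn [12], designed so that two of its three families of line sums take only the values 0 and 1.

Let $Q$ contain two points $C^-,C^+$ for each equation $C$. If variable $i$ occurs in $C_1,\dots,C_k$, give it its own directed cycle
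$$C_1^-\to C_1^+\to C_2^-\to C_2^+\to\cdots\to C_k^+\to C_1^- .$$
Arcs of the form $C^-\to C^+$ have type $\mathsf I$, and the others have type $\mathsf O$. Number the arcs of all cycles $p=1,\dots,2|\Sigma|$, and let $S=\{1,\dots,m,\mathsf I,\mathsf O\}$.

For an arc $p$ of cycle $i$, from $q$ to $q'$ and of type $\tau$, put $S_p=\{i,\tau\}$ and
$$W_z(p,q,i)=W_z(p,q',\tau)=z_i,\qquad W_z(p,q,\tau)=W_z(p,q',i)=1-z_i .$$
All other entries are zero. A *line sum* is a sum over one coordinate with the others fixed.

**Lemma 5.** *The tables $W_z$, $z\in P(\Sigma)$, have the same line sums, and no other nonnegative table has these line sums.*

*Proof.* The line $(p,q,\cdot)$ has sum 1 when $q$ is an endpoint of $p$. The line $(p,\cdot,s)$ has sum 1 when $s\in S_p$. If $q$ lies on cycle $i$, the line $(\cdot,q,i)$ has sum $z_i+(1-z_i)=1$.

The lines $(\cdot,C^+,\mathsf I)$ and $(\cdot,C^-,\mathsf O)$ have sum $\sum_{i\in C}z_i=1$. The lines $(\cdot,C^-,\mathsf I)$ and $(\cdot,C^+,\mathsf O)$ have sum $|C|-1$. All other lines have sum zero.

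Conversely, take a nonnegative table with these sums. Its slice at $p$ is a doubly stochastic $2\times2$ matrix, so it has the displayed form with some parameter $\zeta_p\in[0,1]$ in place of $z_i$. If $p$ enters $q$ and $p'$ leaves $q$ on cycle $i$, the line $(\cdot,q,i)$ gives $(1-\zeta_p)+\zeta_{p'}=1$. Hence the parameter has a single value $z_i$ along cycle $i$. The line $(\cdot,C^+,\mathsf I)$ now gives $\sum_{i\in C}z_i=1$. ∎

### A.3 Proof of Lemma 2

Let $\Gamma$ be the bipartite graph on $\mathcal A\cup\mathcal B$ that joins $a$ to $b$ when $(\{a\},\{b\})\in\mathcal M$. Every $(A,B)\in\mathcal M$ satisfies $A\times B\subseteq\Gamma$.

We distinguish three cases. In each, any feature not mentioned is constant, and statement 1 is immediate from the construction.

**Case 1: some $(A,B)\notin\mathcal M$, with both sides nonempty, satisfies $A\times B\subseteq\Gamma$.**

Take a minimal such pair. Then $|A|+|B|\ge3$, and by symmetry we may assume $|A|\ge2$. Choose distinct $a_1,a_2\in A$ and $b_1\in B$. We extend $W_z$ to the remaining features by complementation, as in a Lawrence lifting [16].

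The rows are the triples $(p,q,\varepsilon)$, where $q$ is an endpoint of $p$ and $\varepsilon\in\{0,1\}^{A\setminus\{a_1,a_2\}}$. The columns are the pairs $(s,\eta)$, where $s\in S$ and $\eta\in\{0,1\}^{B\setminus\{b_1\}}$. These coordinates are the feature values, with $a_1=p$, $a_2=q$, and $b_1=s$. The entry of $X_z$ is $W_z(p,q,s)$ if $(\varepsilon,\eta)$ has an even number of ones, and $1-W_z(p,q,s)$ otherwise.

We claim that fixing the row sums, column sums, and marginals is equivalent to fixing all line sums of this array. No pair of $\mathcal M$ contains $(A,B)$, so every constraint is a sum of line sums. Conversely, by minimality, deleting one feature from $(A,B)$ leaves a pair of $\mathcal M$, which fixes the lines along that feature. The one exception is deleting $b_1$ when $B=\{b_1\}$, and those lines are the rows.

Lines along a coordinate of $\varepsilon$ or $\eta$ have sum 1. Hence the slice $\varepsilon=\eta=0$ determines the whole array by complementation. Statement 2 follows from Lemma 5.

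The row sums depend only on $\varepsilon$, and $(A\setminus\{a_1\},B)\in\mathcal M$. The $B$-classes are single columns. This pair therefore witnesses both conditions of admissibility.

**Case 2: $\Gamma$ has edges $a_1b_1$ and $a_2b_2$, but neither $a_1b_2$ nor $a_2b_1$.**

The rows are the pairs $(p,q)$ with $q$ an endpoint of $p$. The columns are the pairs $(p',s)$ with $s\in S_{p'}$. Set $a_1=p$, $a_2=q$, $b_1=p'$, and $b_2=s$. The entry of $X_z$ is $W_z(p,q,s)$ if $p=p'$, and zero otherwise.

Beyond the row and column sums, $\mathcal M$ imposes exactly the marginals $(a_1,b_1)$ and $(a_2,b_2)$. The first equals 2 when $p=p'$ and 0 otherwise, so it forces the zeros with $p\ne p'$. The row sums, the column sums, and the second marginal are then the three families of line sums of the table. Statement 2 follows from Lemma 5.

All row and column sums equal 1, which gives admissibility.

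**Case 3: neither of the above holds.**

Since Case 2 fails, the neighborhoods $\Gamma(a)$, $a\in\mathcal A$, are totally ordered by inclusion. List the distinct nonempty ones as $B_1\subsetneq\cdots\subsetneq B_k$, put $B_0=\emptyset$, and let $A_j=\{a:\Gamma(a)\supseteq B_j\}$. Since Case 1 fails,
$$\mathcal M=\langle(A_1,B_1),\dots,(A_k,B_k)\rangle .$$

The model would be nested if $k=0$. It would also be nested if $k=1$ and either $x\in A_1$ or $y\in B_1$, or if $k=2$ with $x\in A_1$ and $y\in B_2$. As it is not nested, some index $j$ satisfies
$$(j>1\ \text{ or }\ x\notin A_1)\qquad\text{and}\qquad(j<k\ \text{ or }\ y\notin B_k).$$

Choose $a$ with $\Gamma(a)=B_j$, and choose $b\in B_j\setminus B_{j-1}$. If $j>1$, choose $a^*$ with $\Gamma(a^*)=B_{j-1}$. If $j<k$, choose $b^*\in B_{j+1}\setminus B_j$. The only edge of $\Gamma$ among the chosen features is $ab$.

Use the rows and columns of Case 2, with $a=q$ and $b=s$. Let $a^*$, if present, give each row a different value, and let $b^*$ do the same for the columns. Beyond the row and column sums, $\mathcal M$ then imposes only the marginal $(a,b)$.

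Following the idea of Tyshkevich's composition [17], set
$$X_z\big((p,q),(p',s)\big)=\begin{cases}1&p>p',\\ W_z(p,q,s)&p=p',\\ 0&p<p'.\end{cases}$$

For any matrix $X$, the quantity $\sum(p-p')\,X((p,q),(p',s))$ is determined by its row and column sums. Among matrices with entries in $[0,1]$, it is maximal exactly when all entries with $p>p'$ are 1 and all entries with $p<p'$ are 0. Thus the row and column sums of $X_z$ force these entries. After subtracting their contribution, the constraints are again the three families of line sums. Statement 2 follows from Lemma 5.

If $j>1$, then $(\{a^*\},B_{j-1})\in\mathcal M$ has single rows as its row classes. If $j=1$, then $x\notin A_1$, so $x$ is not active. Likewise, either $(A_{j+1},\{b^*\})\in\mathcal M$ has single columns as its column classes, or $y$ is not active. This gives admissibility. ∎

### A.4 Proof of Lemma 3

Copying multiplies all row and column sums by $t$, so it preserves admissibility. Averaging a member of the ensemble over tiles gives a matrix with entries in $[0,1]$ and with the sums and marginals of $X_{\mathring z}$. By Lemma 2, this matrix is some $X_z$. Each $t^2z_i$ counts the ones in a tile and is therefore an integer.

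Conversely, let $z\in P(\Sigma)$ with $t^2z$ integral. Place $t^2X_z(u,\alpha)$ ones anywhere in each tile $(u,\alpha)$. This gives the correct marginals.

If row $u$ of $X_{\mathring z}$ has sum $d$, its $t$ copies now have average sum $td$, which is an integer. Unless all these sums equal $td$, two of them differ by at least two. In that event, move a one from the heavier copy to the lighter copy, in a column where the lighter has a zero. This preserves tile counts and column sums, and it decreases the sum of the squared row sums. After finitely many moves, all row sums are correct.

The same procedure corrects the column sums without changing the row sums. ∎

### A.5 Proof of Lemma 4

Call the given rows and columns *old*. We build the border in three steps.

*Step 1: realize the formal degrees.* If $x$ is active, number the formal $x$-classes from 1. Let $\iota(u)\le n$ be the number of the class of row $u$, and let $d(u)$ be its sum. For each $j=1,\dots,n$, add two columns: one adjacent to the old rows with $d(u)<j$, and one adjacent to the old rows with $\iota(u)\ge j$. Row $u$ now has sum $n+\iota(u)$.

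If $y$ is active, add rows in the same way, adjacent only to old columns. On old vertices, the true values of every active feature now define the same classes as its formal values.

*Step 2: separate the new degrees.* Add empty rows and columns until there are $K=2n+1$ new ones of each kind. Order them as $r_1,\dots,r_K$ and $c_1,\dots,c_K$ by nondecreasing sum, and join $r_i$ to $c_j$ when $i+j>K$. Then add $K$ *auxiliary* rows adjacent exactly to $c_1,\dots,c_K$, and $K$ auxiliary columns adjacent exactly to $r_1,\dots,r_K$.

Old rows have sum less than $K$, and auxiliary rows have sum $K$. The sums of the $r_i$ exceed $K$ and are strictly increasing. The same holds for the columns.

*Step 3: assign labels.* Let every label of a new vertex be a symbol that records its degree and is unused by old vertices. For any nonempty set $A$ of active features, an $A$-class is now an old $A$-class, a single $r_i$, or the set of auxiliary rows. The same holds for the columns.

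It remains to show that the border is the same throughout the ensemble. Take a new column. Its old neighbors form a union of $A$-classes for some $(A,B)\in\mathcal M$:

- For the first kind of column in Step 1, use the pair given by admissibility.
- For the second kind, use a pair with $A=\{x\}$.
- For a column with no old neighbor, use any pair. One exists because the empty model is nested.

The $B$-class of this column is either a singleton or the set of auxiliary columns. Its block with each $A$-class is therefore all ones or all zeros, so the marginal $(A,B)$ fixes the entire column. New rows are fixed in the same way. Subtracting the border leaves exactly the constraints of the formal ensemble. ∎

### A.6 Proof of Theorem 1

Suppose that $\mathcal M$ is nested. Apply Lemma 1 with the $A$-classes and $B$-classes as fine classes, and the $A'$-classes and $B'$-classes as coarse classes. The degrees are constant on fine classes because $x\in A$ and $y\in B$.

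Suppose now that $\mathcal M$ is not nested. Given $\Sigma$, $\mathring z$, and $t$, Lemmas 2–4 produce an observed graph with $O(t|\Sigma|)$ vertices. Its ensemble maps onto $\{z\in P(\Sigma):t^2z\in\mathbb Z^m\}$, and $t^2z_i$ is the number of ones in a fixed tile. A binary solution has exactly one preimage, since each of its tiles is full or empty. The preimage of $\mathring z$ is the observed graph.

**H1.** Let $t=2^\ell$. Take variables $z_j,z'_j,\bar z_j$ for $0\le j\le2\ell$, with equations
$$z_j+\bar z_j=1,\quad z'_j+\bar z_j=1\quad(0\le j\le2\ell),\qquad z_j+z'_j+\bar z_{j+1}=1\quad(0\le j<2\ell).$$
The solutions are given by $z_j=z'_j=1-\bar z_j=2^jz_0$ with $0\le z_0\le t^{-2}$. Let $\mathring z$ be the solution with $z_0=0$.

The only other solution that becomes integral after multiplication by $t^2$ has $z_0=t^{-2}$, and hence $z_{2\ell}=1$. So the ensemble has other members, and each of them fills a tile that is empty in the observed graph. All members have equally many edges, so each of the others lacks at least $t^2$ observed edges.

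The number of vertices satisfies $t\le N=O(t\log t)$. Hence $t^2=\Omega(N^2/\log^2N)$.

**H2 and H3.** Let $\Sigma_0$ be an instance of Exact Cover. Form $\Sigma$ by inserting a new variable $z_*$ into every equation. Then add $g$ equations $z_*+\xi_j+\xi'_j=1$ with fresh variables, where $g$ is a constant.

Setting $z_*=1$ forces all other variables to zero, and we take this solution as $\mathring z$. With $z_*=0$, each binary solution of $\Sigma_0$ extends in exactly $2^g$ ways. If $\Sigma_0$ has $\nu$ binary solutions, the ensemble for $t=1$ therefore has exactly $1+2^g\nu$ members.

A second member exists if and only if $\nu>0$, and membership can be checked in polynomial time. This proves H2.

For H3, choose $2^g\ge2/\delta$. If $\nu>0$, the uniform distribution gives mass at least $1-\delta/2$ to the members other than the observed one. A sampler within distance $1-\delta$ then outputs such a member with probability at least $\delta/2$. If $\nu=0$, it never does. Running it $O(1/\delta)$ times and checking its outputs places Exact Cover in RP. ∎

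### A.7 Proofs of the Corollaries

**Corollary 1.** View the four two-way marginals as the edges of the cycle $x,y,x',y'$. A model other than the full tensor is specified by a set of these edges, together with a choice, for each two adjacent chosen edges, of whether to preserve their three-way marginal. Counting by the number of edges gives
$$1+4+(2+4\cdot2)+4\cdot4+16=47$$
models, and the full tensor makes 48.

The empty model is nested. A model with one maximal pair is nested exactly when that pair contains $x$ or $y$. A nested model with two maximal pairs has $\emptyset\ne A'\subsetneq A$ and $\emptyset\ne B'\subsetneq B$, which gives the last row of the table. If both directions are nested, Theorem 1 connects each factor of the ensemble.

Otherwise, we may assume by symmetry that the model for the heads is not nested. Take a matrix from Section A.6 as the head matrix. We must realize its labels $x'$ and $y'$ as in-degrees and tail sizes.

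Add empty rows and columns with fresh labels, including at least one row, until both sides use the same number $\kappa$ of labels. Fill one added row with ones, so that no head is empty. The degrees fix all added entries, and the classes restricted to the earlier vertices do not change. The ensemble is therefore unaffected.

Rename the labels on each side $1,\dots,\kappa$, and put $u$ in the tail of $\alpha$ when $x'(u)+y'(\alpha)>\kappa$. In-degrees and tail sizes are then strictly increasing functions of the labels, so they define the required classes. The rows of this tail matrix are ordered by inclusion, so it admits no swap. By Ryser's theorem, it is the only matrix with its row and column sums.

The hypergraph ensemble is thus a copy of the ensemble of the head matrix. The number of vertices has grown by at most a constant factor, so H1–H3 carry over. ∎

**Corollary 2.** For an arc, let $x$ and $x'$ be the out- and in-degree of its source, and let $y$ and $y'$ be the in- and out-degree of its target. None of the stated models appears in the table of Corollary 1.

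Take the hypergraph just constructed. Direct head incidences from $L$ to $R$ and tail incidences from $R$ to $L$. Add $|L|+1$ vertices to $R$, each joined in both directions to all of $L$.

Every in- and out-degree now exceeds $|L|$ on the left and is at most $|L|$ on the right. Any one preserved matrix therefore forbids arcs inside $L$ and inside $R$. The degrees then fix all arcs at the added vertices and, as above, all arcs from $R$ to $L$. The remaining arcs are subject to exactly the constraints of the head matrix, so H1–H3 carry over. ∎

### A.8 Proof of Theorem 2

Suppose that $w_L\le2$; the case $w_R\le2$ is symmetric. Apply Lemma 1 in each direction. The fine row classes are the sets of nodes with the same pair of bins, and all rows form one coarse class. The coarse column classes are the sets of hyperedges with the same pair of bins, and the fine column classes are singletons. Row sums within a fine class differ by at most one, and the prescribed data are exactly those of the binned model.

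Suppose now that $w_L,w_R\ge3$, and let $w=\max(w_L,w_R)$. We use a cyclic example in the spirit of the one for colored graphs in [8].

Take groups $L_i=\{u_i,v_i\}$ of nodes and $R_i=\{\alpha_i,\beta_i\}$ of hyperedges, for $1\le i\le k$. In the head matrix, prescribe sum 3 for $u_i$ and $\alpha_i$, and sum 1 for $v_i$ and $\beta_i$. Prescribe two ones in each block $L_i\times R_i$ and $L_{i+1}\times R_i$, with indices modulo $k$, and no ones elsewhere.

The number of ones of type $(u,\alpha)$ minus the number of type $(v,\beta)$ equals $3k+3k-4k=2k$. Each of the $2k$ blocks contributes at most 1 to this difference. Hence each block contains its entry $(u,\alpha)$ and exactly one of $(u,\beta)$ and $(v,\alpha)$.

Since $v_i$ and $\beta_i$ have sum 1, consecutive blocks on the cycle must make opposite choices. Both alternating patterns satisfy all constraints, and each lacks $2k$ incidences of the other.

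It remains to make the groups correspond to bins. Add $w$ nodes of out-degree zero to each $L_i$, and $w$ hyperedges to each $R_i$. Put every node of $L_i$ in every tail of $R_j$ when $i+j>k$. The in-degrees in $L_i$ and the tail sizes in $R_i$ equal $i(w+2)$, so different groups fall in different bins.

Finally, add $w+1$ nodes of in-degree zero, and let them form the head of every added hyperedge. They are the only nodes of in-degree zero, and the added hyperedges are the only ones with head size above $w_R$. The binned tensor therefore fixes these heads.

The values 1 and 3 share a bin on both sides, so the remaining constraints are exactly those prescribed above. The ensemble has exactly two members. ∎
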